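# On Untiming First-Order Timed Properties: A Trichotomy That Singles Out MITL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho, Krishna and Madnani learn timed specifications by moving timing into new atomic propositions and calling an LTL learner. We determine when a reduction of this kind can be succinct. We consider first-order properties, with rational constants, of finite traces with strictly increasing timestamps. The new propositions may depend arbitrarily on the sampling instants, but not on the events. We count the distinct subformulae that LTL then needs, as a function of the number $N$ of instants per time unit. This cost is bounded for LTL properties. It is $\Theta(\log N)$ for the remaining properties of Metric Interval Temporal Logic (MITL) with past and rational constants. For all other properties it is $O(N)$, and linear for infinitely many $N$. The core of the proof is a semantic characterisation: a first-order property is in this logic exactly when only boundedly many events per time unit can change the verdict by being moved individually. With integer constants the characterisation fails, even if Pnueli modalities are added.

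## I. Introduction

Tools for Linear Temporal Logic (LTL) are far more mature than tools for timed logics. It is therefore attractive to record timing in additional propositions and then forget the timestamps. Ho, Krishna and Madnani [1] do this for passive learning. They locate *pivots*, the integer boundaries on which a positive and a negative trace disagree, and turn them into features for an LTL learner. The output lies in MITPPL, the extension of MITL [2] with past and Pnueli modalities [3].

Their completeness theorem concerns one finite sample at a time. It does not say whether one small untimed formula captures the target on all traces. Nor does it say whether MITL is the right logic for such a reduction. We address both questions within first-order logic, which contains MTL and TPTL with past.

**The cost of untiming.** If features may inspect the whole trace, a single feature can be the verdict itself. We therefore let features carry arbitrary information about *when* the system is sampled, and none about *what* is observed. The cost of a property is the size of LTL formula that it then needs at sampling rate $N$.

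**Non-punctuality as a property of languages.** MITL is defined by a syntactic ban on singular intervals. The ban does not describe its languages, since many punctual formulae have non-punctual equivalents. Call an event *critical* if moving it alone can change the verdict. We show that the semantic content of the ban is a bound on the number of critical events per time unit.

**Contributions.** All results concern finite traces with strictly increasing timestamps. The logics have past modalities and, unless stated otherwise, rational constants.

1. **Expressive completeness (Theorems 9 and 14).** A first-order property is MITL-definable if and only if it has boundedly many critical events per time unit. The MITL formula can be computed from the sentence and the bound.
2. **Trichotomy (Theorem 15).** The cost of a first-order property is bounded, logarithmic or linear, according as it is in LTL, in MITL but not LTL, or outside MITL. The linear lower bound holds for infinitely many $N$. Any sublinear untiming can thus be improved to a logarithmic one, and exists only for MITL properties.
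3. **Integer constants (Theorem 17).** Some first-order property whose only constant is $1$ is MITL-definable, but has no MITPPL definition with integer constants.

**Outline.** Section II gives examples and Section III fixes definitions. Section IV translates first-order sentences into MITL in four phases. Section V proves the trichotomy, and Section VI treats integer constants. Sections VII and VIII cover related work and open questions.

## II. Motivating Example

**A property that must be punctual.** Let $L_1$ say that *some* $p$ is followed by a $q$ exactly one time unit later. For $1\le a\le n$, put $p$ at time $a/2n$ and $q$ at time $1+a/2n+1/8n$. This trace is rejected, and each of its $n$ events $q$ is critical. Our results place $L_1$ outside MITL and make its cost linear.

**A property that need not be.** Let $L_2$ say the same about the *first* $p$. At most three events are critical: that $p$, and those next to its deadline. Write $\mathbf P$ for "at some earlier event" and let $\mathit{first}=p\wedge\neg\mathbf Pp$. Then $L_2$ is defined by
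$$\mathbf F\,(q\wedge \mathbf P_{[0,1]}\mathit{first}\wedge \mathbf P_{[1,2]}\mathit{first}).$$

**A less obvious case.** Let $Z$ say that there are events $i_1<\dots<i_5<j_1<\dots<j_5$ with
$$t_{i_1}+1<t_{j_1}<t_{i_2}+1<t_{j_2}<\dots<t_{i_5}+1<t_{j_5}.$$
The intervals involved may be arbitrarily narrow. Even so, $Z$ has at most 18 critical events per time unit and is therefore in MITL. Section VI proves this and shows that fractional constants are unavoidable.

## III. Preliminaries

**Traces.** Let $\Sigma=2^{\mathsf{AP}}$ with $\mathsf{AP}$ finite. A *trace* is a non-empty sequence $\omega=(\sigma_1,t_1)\cdots(\sigma_\ell,t_\ell)$ with $\sigma_i\in\Sigma$ and real timestamps $t_1<\dots<t_\ell$. Its positions are *events*. Unlike [1], we exclude simultaneous events. The *rate* of a finite set of instants or events is the largest number of its members in an interval $[x,x+1)$. Given a language $L$, the *verdict* $f(\omega)$ is $1$ if $\omega\in L$ and $0$ otherwise.

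**Logics.** In *first-order logic* (FO), variables range over events. The atoms are $p(i)$, $i<j$, $i=j$, $t_j-t_i<c$ and $t_j-t_i=c$, for rational $c\ge0$. The fragment without timestamps is FO($<$). FO languages are invariant under translation of time.

MITL has Boolean connectives and the strict modalities $\mathbf U_I$ and $\mathbf S_I$ of [3]. Here $I$ is a non-singular, possibly unbounded interval with rational endpoints. The formula $\chi_1\mathbf U_I\chi_2$ holds at $i$ if some $j>i$ satisfies $\chi_2$ and $t_j-t_i\in I$, and $\chi_1$ holds strictly between $i$ and $j$. Its mirror image is $\mathbf S_I$. We put $\mathbf F_I\chi=\mathbf{true}\,\mathbf U_I\chi$ and $\mathbf P_I\chi=\mathbf{true}\,\mathbf S_I\chi$. LTL allows only $I=[0,\infty)$.

MITPPL adds the Pnueli modality $\mathbf{Pn}_J(\chi_1,\dots,\chi_n)$ and its mirror image, where $J$ is $[0,c)$ or $[0,c]$. It holds at $i$ if there are events $i<j_1<\dots<j_n$ in $t_i+J$ that satisfy $\chi_1,\dots,\chi_n$ respectively.

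Formulae are evaluated at the first position. The *size* of a formula is its number of distinct subformulae.

**Definition 1 (Sensitivity).** A *move* changes one timestamp and preserves the order of events. An event is *critical* if some move of it changes the verdict. The *sensitivity* of $L$ is the supremum, over all traces, of the rate of the set of critical events.

**Definition 2 (Untiming cost).** A *schedule* is a finite set $S$ of instants. A trace with timestamps in $S$ is read as an untimed word with one position per instant, where unused instants are marked *idle*. An *annotation* gives each instant truth values for any number of new propositions. It may depend on $S$ and $L$, but not on the trace.

The number $\mathrm{cost}_L(N)$ is the least $n$ such that every schedule of rate at most $N$ has an annotation and an LTL formula of size at most $n$ giving the correct verdict on all traces over that schedule.

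**Standard tools.** We use the following results.

- Over finite words, every FO($<$) formula with at most one free variable is effectively equivalent to an LTL formula (Kamp [4]).
- Agreement on all FO($<$) sentences of quantifier rank $k$ is a congruence on words. Its classes, the *rank-$k$ types*, form a finite *aperiodic* monoid: $x^\kappa=x^{\kappa+1}$ for some $\kappa$ and all $x$ [5].
- For a Boolean function, let $\mathrm{sens}$ be the largest number of single-bit flips that change its value at one input, and let $\deg$ be its degree as a real multilinear polynomial. Then $\deg\le\mathrm{sens}^2$ (Huang [6]) and $\mathrm{sens}\le2\deg^2$ (Nisan and Szegedy [7]).

The degree is at most $D$ exactly when the alternating sum of the function vanishes on every subcube of dimension greater than $D$. We also use *telescoping*: on an integer grid, the alternating sum over the corners of a box is the sum of the alternating sums over its unit cubes.

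## IV. The Translation Framework

In Sections IV and V, $L$ is defined by an FO sentence $\varphi$ of quantifier rank $k\ge1$. We rescale time so that its constants are integers bounded by some $K\ge1$. Rescaling preserves definability and changes rates by at most a constant factor.

The translation first gives a condition under which an event can be moved harmlessly. It then finds a sparse MITL-definable set outside which all events meet the condition. Next it shows that finitely many features determine the verdict. Finally, it evaluates $\varphi$ on a timing reconstructed from those features. We begin with a locality property used throughout.

**Rows and columns.** *Row* $r$ is the interval $[r,r+1)$, and the *phase* of an event is the fractional part of its timestamp. A *window* is a set of consecutive rows. Its *column word* has one letter for each phase occurring in it, in increasing order. That letter records, for each row, the label of the event with this phase, if there is one.

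Put $\lambda_q=2^q(K+1)$ and $R=\lambda_k$. *Block* $B_i$ consists of rows $iR,\dots,(i+1)R-1$. Let $m_i$ be the column word of $B_i\cup B_{i+1}$, with rows numbered from the start of $B_i$. Let $h$ map such words to their rank-$k$ types, in a monoid $M$ with exponent $\kappa$ as above.

**Lemma 1 (Locality).** *For some $k'$, the verdict is determined by the rank-$k'$ FO($<$) type of the sequence $(h(m_i))_{i\in\mathbb Z}$. In particular, it is determined by that sequence.*

*Proof.* Label each row by the rank-$k$ types and offsets of all windows of at most $R$ rows that contain it. The labelled rows, with their order and their distances up to $R$, are first-order interpretable in $(h(m_i))$. So for suitable $k'$, equivalent sequences give Duplicator a $k$-round Ehrenfeucht–Fraïssé strategy on rows.

We extend it to events, with this invariant. When $q$ rounds remain, every window of at most $\lambda_q$ rows that contains a pebble is rank-$q$ equivalent to its counterpart, as a pebbled column word.

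Suppose Spoiler picks an event in row $r$, and the row strategy answers $r'$. Consider the windows of $2\lambda_{q-1}-1$ rows centred at $r$ and $r'$. They are rank-$q$ equivalent, by the invariant if they contain a pebble, and by the row labels otherwise. Duplicator uses this equivalence to pick a column, and takes its event in row $r'$. Windows of at most $\lambda_{q-1}$ rows containing $r$ inherit the equivalence by restriction. Other windows receive no new pebble.

At the end, pebbles at most $K$ rows apart have matching row differences and phase comparisons. For pebbles further apart, the order of rows decides all binary atoms. ∎

For the rest of this section, assume that $L$ has sensitivity at most $s$, where $s\ge1$. Put
$$H=3R,\qquad d=2sH+4(sH)^4+1,\qquad \varepsilon=\frac1{2d+2},\qquad \rho=4R+1.$$

### A. Phase 1: Shielded Events

Fix a window of $H$ rows, and let $U\subseteq(0,1)$ be a finite union of intervals. A *retiming supported on $U$* changes only the timestamps of events in the window whose phase lies in $U$. It preserves the order of events and keeps each in its row and its interval of $U$.

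Every retiming is a sequence of moves. First move the events that go left, in increasing order, and then those that go right, in decreasing order. Retimings with disjoint supports can be carried out independently.

**Lemma 2 (Independent Retimings).** *Among retimings of one trace with pairwise disjoint supports, at most $2(sH)^4$ change the verdict.*

*Proof.* Write each of the $n$ retimings as $p$ moves, padding with trivial ones. The verdict becomes a function on $\{0,\dots,p\}^n$. Different coordinates move different events of the window, so on each unit cube $\mathrm{sens}\le sH$, and hence $\deg\le(sH)^2$. By telescoping, the restriction to $\{0,p\}^n$ also has degree at most $(sH)^2$. At most $2(sH)^4$ flips therefore change its value at the origin. ∎

For $\alpha\in\Sigma^*$, let $g(\alpha)$ be the tuple of $h$-values obtained by writing $\alpha$ in each of the $2R$ rows in turn, with the other rows empty. Then $g$ is a morphism onto a finite aperiodic monoid $G$, and the $g$-value of a factor is FO($<$)-definable. A factorisation $\alpha\beta\gamma$ *loops* if some word $\delta$ satisfies
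$$g(\alpha\beta\delta)=g(\alpha),\qquad g(\delta\beta\gamma)=g(\gamma).$$
This always holds when $\beta$ is empty.

**Definition 3 (Shielded Event).** An event $j$ is *shielded* if there are open intervals $I_0\supseteq\dots\supseteq I_d\ni t_j$, with $I_0$ of length at most $1$, such that the following holds for all $a<d$ and all integers $|c|\le2R$. Factorise the word read in $I_a+c$ as $\alpha\beta\gamma$, the parts before, inside and after $I_{a+1}+c$. Then this factorisation loops.

**Lemma 3 (Copying).** *Moving a shielded event within $I_d$ does not change the verdict.*

*Proof.* Suppose such a move turns $\omega$ into $\omega'$ with $f(\omega)\ne f(\omega')$. We modify both traces in parallel until more than $s$ events in one row are critical.

Translate time so that $I_0\subseteq(0,1)$, and take the window $W=B_{-1}\cup B_0\cup B_1$. Call $I_a\setminus I_{a+1}$ *ring* $a$. Shrinking the intervals slightly changes none of the words in Definition 3. We may thus assume that both halves of each ring have positive length.

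*Step 1: separate the rows.* In each half of each ring, reserve $H$ disjoint intervals containing no phase of the trace, one for each row of $W$. For each ring, fix a sequence of moves that takes its events in $W$ into the reserved intervals.

Perform the next move of some ring for as long as this can be done without changing either verdict. When the process stops, every unfinished ring contains an event of $W$ that is critical in one of the two traces. There are at most $2sH$ such rings. Hence more than $4(sH)^4$ rings are finished.

Let $X_a$ and $X'_a$ be the current column words of $W$ in the two traces, restricted to phases in $I_{a+1}$.

*Step 2: pump.* Let $n=\kappa+s+1$. For each finished ring and each row of $W$, take the words $\alpha,\beta,\gamma,\delta$ supplied by Definition 3. Inside the reserved intervals, replace $\alpha$ by $\alpha(\beta\delta)^n$ and $\gamma$ by $(\delta\beta)^n\gamma$. The $g$-values are unchanged, and each reserved interval contains events of one row only. So no $h(m_i)$ changes, and neither does either verdict.

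For a column word over $W$, let $\bar h$ be the pair of $h$-values of its restrictions to $B_{-1}\cup B_0$ and $B_0\cup B_1$. Pumping the inner rings turns $X_a,X_a'$ into words $Y_a,Y_a'$ with the same respective $\bar h$-values.

*Step 3: assemble copies.* For a finished ring $a$, let $V$ be any column word whose rows are the words $\delta$ of that ring. The rows of $X_a$ are its words $\beta$. So a retiming supported on the ring turns the two column words of $W$ into
$$P\,(X_aV)^n\,Y_a\,(VX_a)^n\,Q\qquad\text{and}\qquad P\,(X_aV)^n\,Y'_a\,(VX_a)^n\,Q$$
for some $P,Q$. By Lemma 2, applied to both traces, there is a finished ring for which this changes neither verdict. Carry out that retiming.

In the first trace, replace by $X_a'$ one of the last $s+1$ copies of $X_a$ before $Y_a$. This is a move of one event in row $0$, so it affects only $m_{-1}$ and $m_0$. By aperiodicity, the resulting $\bar h$-value is
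$$\bar h(P)\,\bar h(X_aV)^\kappa\,\bar h(X_a')\,\bar h(VX_a)^\kappa\,\bar h(Q),$$
which is that of the second trace. By Lemma 1 the verdict changes. Row $0$ thus has $s+1$ critical events, a contradiction. ∎

### B. Phase 2: Layered Anchors

A relation between events is *visible* if one FO($<$) formula defines it on all traces, using finitely many MITL formulae as unary predicates. These formulae are our features. By Kamp's theorem, a visible set of events is MITL-definable. It is *sparse* if its rate is bounded over all traces.

**Lemma 4 (Counting).** *Let $A$ be a visible set and $c$ a rational.*

1. *For each $n$, the comparison of $c$ with the distance from an event to the $n$-th later (or earlier) member of $A$ is visible.*
2. *If $A$ is sparse, the sign of $t_i-t_e-c$, for $e\in A$ and arbitrary $i$, is visible.*

*Proof.* For (1), by symmetry it suffices to express that $t_i+J$ contains at least $n$ members of $A$, where $c>0$ and $J$ is $(0,c)$ or $(0,c]$. Split $A$ into clusters at all gaps of length at least $c/2n$. Colour each member by its numbers of predecessors and successors in its cluster, both capped at $n$. The colours are MITL-definable.

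If a member of colour $(n,n)$ lies in $t_i+J$, then so do its $n$ nearest predecessors or its $n$ nearest successors. Two members sharing any other colour are at least $c/2n$ apart. Those members can be counted by partitioning $J$ into $4n$ intervals $J'$ of equal length and testing each colour with $\mathbf F_{J'}$.

For (2), if $e$ is within distance $|c|$ of $i$, only boundedly many members of $A$ lie between them. So (1) applies. ∎

For a word $z$ and a triple in $G^3$, consider the factorisations $z=\alpha\beta\gamma$ that have these $g$-values and non-empty $\beta$. If there are any, *mark* the earliest position at which such a $\beta$ ends. A word has at most $|G|^3$ marks, and they are FO($<$)-definable.

**Lemma 5 (Loops).** *A factorisation $z=\alpha\beta\gamma$ loops if* (1) *$\beta$ contains no mark of $z$, or* (2) *both $\alpha$ and $\gamma$ have a factor of value $g(z)$.*

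*Proof.* (1) Assume $\beta$ is non-empty. Let $\alpha'\beta'\gamma'$ be a factorisation with the same values in which $\beta'$ ends earliest. Its last position is marked, so $\beta'$ ends before $\beta$ starts. Then $\alpha=\alpha'\beta'\delta$ and $\gamma'=\delta\beta\gamma$ for some $\delta$, and this $\delta$ works.

(2) In an aperiodic monoid, $w=xwy$ implies $w=x^\kappa wy^\kappa$, and hence $w=xw=wy$. Write bars for $g$-values. By assumption $\bar\alpha=x\bar\alpha\bar\beta\bar\gamma y$ and $\bar\gamma=x'\bar\alpha\bar\beta\bar\gamma y'$. Therefore $\bar\alpha=\bar\alpha\bar\beta\bar\gamma y$ and $\bar\gamma=x'\bar\alpha\bar\beta\bar\gamma$. Choose $\delta$ with $\bar\delta=\bar\gamma y$. Then $\bar\alpha\bar\beta\bar\delta=\bar\alpha$. Also $\bar\delta=x'\bar\alpha$, so $\bar\delta\bar\beta\bar\gamma=\bar\gamma$. ∎

**The first layer.** For $\tau\in G$, list the inclusion-minimal non-empty factors of the trace that have value $\tau$, as $[i_1,j_1],\dots,[i_q,j_q]$. Both sequences of endpoints are strictly increasing. The pairs $(i_b,j_{b+1})$ are *spans*. They depend only on the labels. A span $(i,j)$ is *short* if $t_j-t_i<\varepsilon$, and *long* otherwise. Let $A_0$ contain, for every $\tau$ that occurs, the events $j_1$ and $i_q$ and both ends of every long span.

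**Further layers.** A *cut* of a set $A$ of events is an instant $t_e+c$ with $e\in A$ and integer $|c|\le\rho$. To obtain $A_{a+1}$ from $A_a$, add the marks of the word read in $(x,y)$, for all cuts $x<y\le x+1$ of $A_a$. The members of $A_d$ are *anchors*. An event is *pinned* if its timestamp is a cut of $A_d$. In particular, anchors are pinned.

**Lemma 6 (Anchors).** *The set $A_d$ is visible and sparse, and so is each earlier layer. The short spans form a visible relation. Every unpinned event is shielded.*

*Proof.* An event $p$ lies in at most $|G|$ minimal factors of value $\tau$. Otherwise two of them, $[i,j]$ and $[i',j']$ with $i<i'$, would give $[i,p]$ and $[i',p]$ the same value. Then $[i',j]$ would have value $\tau$, contradicting minimality.

Consequently $j_{b+1}$ is among the first $|G|+1$ right endpoints after $i_b$. By Lemma 4, shortness is visible, and so is $A_0$. Also, spans for $\tau$ whose indices differ by more than $|G|$ are disjoint. So only boundedly many long spans meet a unit interval, and $A_0$ is sparse.

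If $A_a$ is visible and sparse, Lemma 4 makes visible the comparisons of its cuts with events and with each other. Each unit interval receives marks from boundedly many pairs of cuts. Hence $A_{a+1}$ is visible and sparse.

Now let $j$ be unpinned.

*Case 1: some $e\in A_0$ has $|t_e-t_j|\le2R+1$.* Let $I_0$ be the interval between consecutive integer translates of $t_e$ that contains $t_j$. We maintain that each endpoint of $I_a$ has the form $t_{e'}+c'$, with $e'\in A_a$ and integer $|c'|\le2R+1$.

For $|c|\le2R$, the endpoints of $I_a+c$ are then cuts of $A_a$. So the marks of the word read in $I_a+c$ lie in $A_{a+1}$. Translate all these marks back into $I_a$. None lands on $t_j$, as $j$ is unpinned. Remove them, and let $I_{a+1}$ be the component containing $t_j$. Lemma 5(1) provides the loops.

*Case 2: there is no such $e$.* Let $I_a$ have centre $t_j$ and radius $(d+1-a)\varepsilon$. For $|c|\le2R$, the interval $I_a+c$ contains no member of $A_0$. We may assume that the word read in it is non-empty. Let $\tau$ be its value.

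We claim that each subinterval $(x,x+\varepsilon)$ contains a factor of value $\tau$. Suppose not. Some minimal factor of value $\tau$ lies in $I_a+c$, and it starts at or before $x$, or ends at or after $x+\varepsilon$. By symmetry assume the former. Take the largest $b$ with $t_{i_b}\le x$. Then $i_b$ lies in $I_a+c$. Either $b=q$, or $t_{j_{b+1}}\ge x+\varepsilon$. Both alternatives give $i_b\in A_0$, a contradiction.

Both halves of $I_a\setminus I_{a+1}$ have length $\varepsilon$, so Lemma 5(2) provides the loops. ∎

### C. Phase 3: Features Determine the Verdict

Fix a trace $\omega$. Let $C(\omega)$ be the set of traces that have the same labels as $\omega$ and give the same sign to each of these expressions:

- **(C1)** $t_i-t_e-c$, for every event $i$, anchor $e$ of $\omega$ and integer $|c|\le\rho$;
- **(C2)** $t_{e'}-t_e-c$, for all anchors $e,e'$ of $\omega$ and integers $|c|\le2\rho+K$;
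- **(C3)** $t_j-t_i-\varepsilon$, for every span $(i,j)$.

**Lemma 7 (Constancy).** *The verdict is constant on $C(\omega)$.*

*Proof.* By (C3), all traces in $C(\omega)$ have the same set $A_0$. By (C1), (C2) and induction, they have the same layers and the same pinned events.

As a set of timestamp vectors, $C(\omega)$ is convex and open in its affine hull. Its defining equations involve only pinned events. By Lemmas 3 and 6, a sufficiently small move of an unpinned event therefore stays in $C(\omega)$ and preserves the verdict.

The verdict depends only on the signs of $t_j-t_i-c$ for $i\ne j$ and integers $|c|\le K$. If $i$ and $j$ are both pinned, (C1) and (C2) fix this sign. Every other such expression involves an unpinned event and defines a hyperplane of the affine hull. These hyperplanes divide $C(\omega)$ into open chambers, on each of which the verdict is constant.

Any point can be taken into a chamber by small moves of the unpinned events, one at a time. By convexity, any two chambers are joined by a sequence of chambers in which neighbours share a wall. On such a wall, choose a point lying on no other hyperplane. Moving an unpinned event of the wall's equation slightly left or right enters the two neighbouring chambers. They therefore have the same verdict. ∎

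### D. Phase 4: A Canonical Timing

**Lemma 8 (Reconstruction).** *One can choose $\omega^*\in C(\omega)$ for every $\omega$ so that each atom of $\varphi$, evaluated in $\omega^*$, is a visible relation on $\omega$.*

*Proof.* The *points* are the timestamps of $\omega$ together with the instants $t_e+n\varepsilon$, for anchors $e$ and integers $n$ with $|n\varepsilon|\le2\rho+K$. Consecutive instants generated by one anchor form an *exact link*. The timestamps of a short span form a *short link*. All links have length at most $\varepsilon$.

The *parent* $\pi(y)$ of a point $y$ is the least $x<y$ that has a link $(x,z)$ with $z\ge y$. A point without a parent is a *root*. A point $y$ is *exact* if it is the right end of an exact link, in which case $\pi(y)=y-\varepsilon$.

Assign new times $T$ from left to right. The first point gets time $0$, and each later root is placed $K+1$ after the preceding point. For every other point put
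$$T(y)=T(\pi(y))+\varepsilon-\eta_y,$$
where $\eta_y=0$ if $y$ is exact, and $\eta_y$ is small and positive otherwise.

To see that $T$ can be made increasing, let $y^-$ be the point preceding a non-root $y$. We claim that $T(y^-)<T(\pi(y))+\varepsilon$. This is clear if $\pi(y)=y^-$. Otherwise $y^-$ has a parent, and $\pi(y^-)\le\pi(y)$. If this inequality is strict, the claim follows. If the parents coincide, then $y^-$ is not exact, since a link from that parent reaches beyond $y^-$. So $\eta_{y^-}>0$, and the claim again follows.

For a non-exact $n$-th point $y$, choose $\eta_y$ so that $T(y)>T(y^-)$, and so that $\eta_y$ is less than $2^{-n}$ times every gap between the times already assigned.

Let $\omega^*$ be the trace with its events at their new times. The map $T$ preserves the order of points and the lengths of exact links. This gives (C1), (C2), and (C3) for long spans. For a short link $(x,y)$ we have $\pi(y)\le x$, so $T(y)\le T(x)+\varepsilon$. Equality would require $y$ to be exact with parent $x$, which is impossible for a short link. Thus $\omega^*\in C(\omega)$.

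Now let $x<y$ be timestamps of $\omega$, let $1\le c\le K$ be an integer, and put $n=c/\varepsilon$. The sign of $T(y)-T(x)-c$ is found as follows.

- If $(x,y]$ contains a root, it is positive.
- Otherwise, if $\pi^n(y)$ is undefined, then fewer than $n$ steps lead to a root at or before $x$. The sign is negative.
- Otherwise $T(y)-c$ equals $T(\pi^n(y))$ minus a sum of values $\eta$, and this sum is smaller than the gap preceding $\pi^n(y)$. The sign is positive if $x<\pi^n(y)$. It is zero if $x=\pi^n(y)$ and all $n$ steps are exact. In the remaining cases it is negative.

A point is named by an event and one of finitely many offsets. By Lemmas 4 and 6, the order on points and the links are visible. So are $\pi$ and the three conditions above. The other atoms depend only on labels and order. ∎

**Theorem 9 (Expressive Completeness).** *An FO language of sensitivity at most $s$ is MITL-definable. A formula can be computed from $\varphi$ and $s$.*

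*Proof.* By Lemma 7, $\omega\models\varphi$ if and only if $\omega^*\models\varphi$. Replace each atom of $\varphi$ by its definition from Lemma 8. This gives an FO($<$) sentence over finitely many MITL features, which Kamp's theorem turns into an MITL formula. Every step is effective. ∎

## V. Theoretical Analysis

We first bound the cost from above. We then show that sublinear cost forces bounded sensitivity.

**Proposition 10 (Upper Bounds).**

1. *If $L$ is MITPPL-definable, then $\mathrm{cost}_L(N)=O(\log N)$. The LTL formula can be chosen independently of the schedule. The annotation depends only on the schedule and the constants of the MITPPL formula.*
2. *Every FO language has $\mathrm{cost}_L(N)=O(N)$.*

*Proof.* (1) Cut time into *slots* of a fixed length $\zeta\le1$, shorter than every positive difference between the constants. Annotate the first instant of each non-empty slot. Annotate each instant $x$ with the binary digits of $|S\cap(-\infty,x+c)|$ and $|S\cap(-\infty,x+c]|$, where $c$ ranges over $0$, the constants and their negatives.

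We translate subformulae inductively. Let $x\mapsto y(x)$ be a partial function defined by a fixed FO($<$) formula over the slot marker, *idle* and the subformulae already translated. We claim that comparing $y(x)$ with $x+c$ takes $O(\log N)$ new subformulae.

If more than $|c|/\zeta+2$ slot markers lie between $x$ and $y(x)$, their order decides the comparison. Otherwise use the fact that $y(x)<x+c$ if and only if
$$|S\cap(-\infty,y(x))|<|S\cap(-\infty,x+c)|.$$
These numbers differ by $O(N)$, so a Boolean circuit of size $O(\log N)$ compares them from their low digits. By Kamp's theorem, fetching one digit from $y(x)$ has constant cost. The test $y(x)\le x+c$ is analogous.

For $\chi_1\mathbf U_I\chi_2$, let $Y(x)$ be the set of events witnessing $\chi_1\mathbf U\chi_2$ at $x$. If $I$ is unbounded, it suffices to test the last member of $Y(x)$. If $I$ is bounded, $x+I$ meets each slot in a prefix or a suffix. It then suffices to test the first and last members of $Y(x)$ in each of boundedly many non-empty slots, starting with that of $x$. For a Pnueli modality, test the earliest end of a match. Past modalities are symmetric. Finally, evaluate at the first non-idle position.

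(2) The windows $B_i\cup B_{i+1}$ with $i$ even partition the schedule, as do those with $i$ odd. For each partition, annotate the window boundaries, the row of each instant within its window, and the rank $a\le2RN$ of its phase there. Use one proposition for each $a$.

For $a=1,\dots,2RN$ in turn, construct formulae that give, at each instant, the $h$-value of its window restricted to the first $a$ phases. Each stage is obtained from the previous one by fixed FO($<$) formulae, so the total size is $O(N)$.

Also annotate the number of blocks between consecutive instants, up to a fixed threshold beyond which rank-$k'$ sentences cannot count. A fixed FO($<$) sentence then determines the rank-$k'$ type of $(h(m_i))$, and hence the verdict by Lemma 1. ∎

**Remark 1 (Learning).** Take the timestamps of each trace as its schedule. By part (1), every sample of rate at most $N$ labelled by a fixed MITPPL target has, after annotation, an LTL separator of size $O(\log N)$. The bound is independent of the number and length of the traces.

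For lower bounds we extend the pivots of [1] to several boundaries at once.

**Definition 4 (Multiple Pivot).** Let $\omega=uv$ with $u,v$ non-empty. Choose distinct phases $\theta_1,\dots,\theta_n$, where $n\ge1$, and signs $e_1,\dots,e_n$. For $E\subseteq\{1,\dots,n\}$, obtain $\omega_E$ by adding $e_a\eta$ to the timestamps of the events of $u$ with phase $\theta_a$, for each $a\in E$. Here $\eta>0$ is sufficiently small. These data form an *$n$-fold pivot* if
$$\Delta=\sum_E(-1)^{|E|}f(\omega_E)\ne0.$$

When $u$ and $v$ are split at an integer time, the column word of $\omega$ is a *merge* of theirs. Each of its columns comes from $u$, comes from $v$, or is *shared*. An *elementary step* splits a shared column into two adjacent columns, in either order, or does the reverse. Any two merges of the same words are connected by elementary steps.

Elementary steps at $n$ disjoint places span a cube. If the alternating sum of the verdict on this cube is non-zero, then the vertex where all $n$ columns are shared has an $n$-fold pivot.

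**Lemma 11 (Rank).** *If a trace of rate $N$ has an $n$-fold pivot, then $\mathrm{cost}_L(4qN)\ge\frac n2\log_2q$ for every integer $q\ge2$.*

*Proof.* Choose a sufficiently small $\zeta>0$ and $0<\eta<\zeta$. Let $x,y\in\{1,\dots,q\}^n$. Obtain $u_{x,E}$ from $u$ by displacing phase $\theta_a$ by $x_a\zeta$, and by a further $e_a\eta$ if $a\in E$. Obtain $v_y$ from $v$ by displacing phase $\theta_a$ by $y_a\zeta$. All traces $u_{x,E}v_y$ lie on one schedule of rate at most $4qN$.

The sum $\sum_E(-1)^{|E|}f(u_{x,E}v_y)$ equals $\Delta$ if $x=y$. If $x_a\ne y_a$, the verdict does not depend on whether $a\in E$, so the sum is zero. The matrix of verdicts, indexed by prefixes and suffixes, therefore has rank at least $q^n$.

Consider a correct LTL formula of size $z$. Group the accepted pairs by the truth values of all subformulae at the two positions adjacent to the split. On finite words, the true labelling is the only one that obeys the one-step expansion laws. Labellings of two words in a group can thus be spliced, so each group is a combinatorial rectangle. The rectangles are disjoint, and hence the rank is at most $4^z$. ∎

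This lemma alone gives no linear bound, because an $n$-fold pivot might occur only in traces of enormous rate. We cannot simply pump such a trace down, since FO can tie each row to the next. The following argument shows that any obstacle to pumping is itself a large pivot.

**Lemma 12 (Compression).** *If $L$ has an $n$-fold pivot, then for some $n^*\ge n$ it has an $n^*$-fold pivot in a trace of rate $O(n^*)$. The constant depends only on $\varphi$.*

*Proof.* Each $m_i$ is a merge of the column words of $B_i$ and $B_{i+1}$. Conversely, any choice of such merges is realised by a trace: choose the phases in $(0,1)$ block by block. So each merge can be varied while the others stay fixed.

Translate time so that the split of the pivot lies between $B_0$ and $B_1$ and no phase is $0$. The displacements then change only $m_0$. By Lemma 1, each $\theta_a$ is a shared column of $m_0$, since otherwise $\Delta=0$.

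In $m_i$, give a pair consisting of a column of $B_i$ and a column of $B_{i+1}$ weight $0$, $1$ or $2$, according as the former is before, shared with, or after the latter. Among traces with an $n$-fold pivot between $B_0$ and $B_1$, choose one with the fewest events. Subject to that, minimise the total weight of the merges $m_i$ with $i\ne0$.

For $i\ne0$, a *descent* of $m_i$ is a shared column, or a column of $B_{i+1}$ alone immediately followed by a column of $B_i$ alone. Descents are pairwise disjoint, and each admits an elementary step that lowers the weight. Let $n_i$ be their number.

By minimality, taking any non-empty set of these steps makes $\Delta$ zero. So the alternating sum of $\Delta$ over their cube is non-zero. Exchanging the two summations, the alternating sum of the verdict over this cube is non-zero for some fixed $E$. If $n_i>0$, this gives an $n_i$-fold pivot between $B_i$ and $B_{i+1}$, in a trace with the same blocks.

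Let $n^*$ be the largest of $n$ and the $n_i$. It remains to show that each block has $O(n^*)$ columns.

The descents of $m_i$ divide the columns of each of its two blocks into $O(n^*)$ pieces. Each piece is a single shared column, or a factor of $m_i$ containing nothing from the other block.

For $i\notin\{0,1\}$, take the common refinement of the two divisions of $B_i$. If a piece had more than $|M|^2$ columns, two of its prefixes would have the same $h$-values both in $m_{i-1}$ and in $m_i$. Deleting the columns between them would preserve $\Delta$ by Lemma 1, contradicting minimality.

For $B_0$ and $B_1$, divide $m_0$ into $O(n^*)$ pieces. Do so by isolating the $n$ pivot columns and the columns shared in $m_{-1}$ or $m_1$, and by respecting the divisions that these two merges induce. Suppose a piece had more than $|M|^3$ columns. The same deletion would preserve $h(m_{-1})$, $h(m_1)$ and the $h$-values of all $2^n$ variants of $m_0$. This again contradicts minimality. ∎

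**Lemma 13 (Pivots and Sensitivity).** *If $L$ has no $n$-fold pivot with $n>D$, its sensitivity is at most $16D^2+2$. If it has no pivot at all, it is LTL-definable.*

*Proof.* Consider a move of an event within an open interval $J\subseteq(0,1)$ that contains no other event. Let $\psi$ be an order automorphism of $J$ taking the old time to the new one. The move amounts to applying $\psi$ to the phases in $J$ of all events before time $1$, and then $\psi^{-1}$ to those of all events before time $0$. On column words, it is thus a sequence of elementary steps inside $J$, each for the split at time $1$ or at time $0$.

Suppose a unit interval, which we may take to be row $0$, contains $c$ critical events. Discard the first and the last, and keep every second one of the rest. This leaves $n\ge(c-2)/2$ events whose ranges of movement are disjoint subintervals of $(0,1)$.

Their verdict-changing moves span a cube on which $\mathrm{sens}=n$. An alternating sum in more than $2D$ of its directions telescopes into alternating sums over cubes of elementary steps. In each of these, more than $D$ steps use the same split, so the sum vanishes. Hence $\deg\le2D$, which gives $n\le8D^2$ and $c\le16D^2+2$.

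If there is no pivot, no move inside $(0,1)$ changes the verdict. By translation and subdivision, no move at all does. The verdict then depends only on the labels. Choosing all delays greater than $K$ turns $\varphi$ into an FO($<$) sentence, and Kamp's theorem applies. ∎

**Theorem 14 (Characterisation).** *For an FO language $L$, the following are equivalent.*

1. *$L$ is MITL-definable.*
2. *$L$ is MITPPL-definable.*
3. *$\mathrm{cost}_L(N)=O(\log N)$.*
4. *$\mathrm{cost}_L(N)=o(N)$.*
5. *$L$ has $n$-fold pivots for only finitely many $n$.*
6. *$L$ has finite sensitivity.*

*Proof.* The implications 1⇒2 and 3⇒4 are immediate, and 2⇒3 is Proposition 10. If 5 fails, Lemma 12 and Lemma 11 with $q=2$ give a constant $c$ such that $\mathrm{cost}_L(cn)\ge n/2$ for infinitely many $n$. So 4 fails. Finally, 5⇒6 is Lemma 13 and 6⇒1 is Theorem 9. ∎

**Theorem 15 (Trichotomy).** *Every FO language $L$ satisfies exactly one of the following.*

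1. *$L$ is LTL-definable, and $\mathrm{cost}_L(N)=O(1)$.*
2. *$L$ is MITL-definable but not LTL-definable, and $\mathrm{cost}_L(N)=\Theta(\log N)$.*
3. *$L$ is not MITL-definable, $\mathrm{cost}_L(N)=O(N)$, and there is $c>0$ such that $\mathrm{cost}_L(N)\ge cN$ for infinitely many $N$.*

*Proof.* In case 1, relativise the formula to the non-idle positions. The other upper bounds are Proposition 10. In case 2, Lemma 13 supplies a pivot in some trace, say of rate $N_0$. Apply Lemma 11 with $q=\lfloor N/4N_0\rfloor$. The lower bound in case 3 follows from Theorem 14. ∎

**Remark 2 (Other Back-Ends).** Lemma 11 uses LTL only to bound a rank by $2^{O(z)}$. A regular expression or nondeterministic automaton of size $z$ obeys the same bound, by determinisation. So the use of regular expressions, proposed in [1], gives sublinear cost to no further FO language.

**Corollary 16.** *An FO language accepted by an unambiguous timed automaton is MITL-definable.*

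*Proof.* Rescale so that all constants are integers, and let the automaton have $z$ clocks. In Definition 4, translate the trace to positive times so that no $\theta_a$ is $0$. The displacements then do not change the runs on $u$. The verdict is the sum, over these runs, of the number of accepting continuations on $v$. Each term depends only on the last resets of the clocks, and hence on at most $z$ displacements. So $\Delta=0$ whenever $n>z$, and Theorem 14 applies. ∎

## VI. Integer Constants

Theorem 9 introduces fractional constants even when $\varphi$ has none. One might expect Pnueli modalities to remove them, as counting does for MTL over signals [10]. The language $Z$ of Section II shows otherwise.

**Theorem 17.** *The language $Z$ is MITL-definable, but no MITPPL formula with integer constants defines it.*

*Proof.* We first bound the sensitivity. In a trace of $Z$, only the ten events of a fixed witness can be critical.

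Now take a trace outside $Z$, and suppose that a unit interval contains 19 critical events. Discard the first and the last. Moving a remaining event $e$ changes some comparison, so there is an event $e'$ for which $t_{e'}+1$ or $t_{e'}-1$ lies in $(t_{e-1},t_{e+1})$. Nine of these events use the same sign. Take every second one, obtaining $e_1<\dots<e_5$.

For the sign $+$, put $i_a=e_a'$ and $j_a=e_a+1$. For the sign $-$, put $i_a=e_a-1$ and $j_a=e'_a$. In both cases the chain of inequalities defining $Z$ holds. Moreover $i_5<j_1$, because all the events $e_a\pm1$ lie in one unit interval. This is a contradiction. So the sensitivity is at most 18, and Theorem 9 applies.

For the second claim, let $n\ge5$ and $\eta=1/100n$. Let $\omega$ have identical labels and consist of bursts $0,\dots,2n$, where burst $b$ has events at times $0.4b+a\eta$ for $0\le a<n$. Obtain $\omega'$ by delaying burst $n$ by $0.2+\eta/2$.

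Bursts $n-2$ and $n$ show that $\omega'\in Z$. In $\omega$, the time range of a burst translated by $1$ contains no event. The events $i_2,\dots,i_5$ of a witness would therefore lie in distinct bursts, giving $t_{i_5}-t_{i_2}>1$. But a witness has $t_{i_5}<t_{j_1}<t_{i_2}+1$. So $\omega\notin Z$.

In both traces all delays lie in $(0,1)$, and every open unit interval between the first and last events contains a whole burst.

Fix an MITPPL formula with integer constants at most $K'$. We show by induction that each subformula $\chi$ has a constant $d_\chi$ with two properties, for all large $n$:

- $\chi$ has the same truth value in $\omega$ and $\omega'$ at every position;
- this value is constant on the *centre*, the events at distance at least $d_\chi$ from both ends.

Atoms and Boolean connectives are immediate. For a modality, let $d_\chi$ exceed the constants of its arguments by $K'+2$. Consider an event in the centre for $\chi$.

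A Pnueli modality with a non-degenerate interval holds there exactly when all its arguments are true on their centres. With a degenerate interval it is false. For $\chi_1\mathbf U_I\chi_2$ there are three cases, according to the values of the arguments on their centres.

- If $\chi_1$ is false, only the next event can be a witness, and its delay lies in $(0,1)$.
- If $\chi_1$ and $\chi_2$ are true, the formula holds, since $I$ contains an open unit interval.
- If $\chi_1$ is true and $\chi_2$ is false, the formula fails for bounded $I$. For unbounded $I$, it depends only on the truth values beyond the centres of the arguments.

In every case the outcome depends neither on the event nor on the trace. Past modalities are symmetric.

For large $n$, events outside the centre are more than $K'+1$ away from burst $n$. All their comparisons with constants up to $K'$ agree in the two traces, so $\chi$ agrees there too. Hence the formula cannot separate $\omega$ from $\omega'$. ∎

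## VII. Related Work

### A. Expressiveness of Timed Logics

Hunter, Ouaknine and Worrell [9] proved that MTL with rational constants captures first-order logic over signals. Hunter [10] showed that integer constants suffice once counting is added. Ho, Ouaknine and Worrell [11] treat the pointwise semantics. These logics allow punctuality.

For non-punctual logics, the characterisations we know match one restricted syntax with another, or with a class of automata. They include the event-clock formalisms of Henzinger, Raskin and Schobbens [12], and the work on Q2MLO and Pnueli modalities [13], [14], [3]. Theorem 14 starts from an unrestricted first-order sentence and assumes only a property of its language.

Column words are the stacking construction of Ouaknine, Rabinovich and Worrell [8]. The use of fractional constants to count in Lemma 4 follows [9]; see also [14].

### B. Complexity Trichotomies

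Regular languages have been classified by communication complexity [15], by sliding-window space [16], and by quantum query complexity and sensitivity [17]. Those results concern a fixed finite monoid acting on a single word. Here the rows constrain one another over an unbounded duration, which is why Lemma 12 is needed.

The rank method is due to Mehlhorn and Schmidt [18]. Alternating sums like those of Definition 4 appear as *cogs* in the work of Bojańczyk, Klin and Moerman on weighted register automata [19].

### C. Learning Timed Temporal Logics

Pivots, layered features and the delegation of structure to LTL come from [1]. There they separate a given finite sample, using features that may depend on labels. Theorem 9 gives a counterpart for all traces at once: for a first-order target of finite sensitivity, a fixed finite set of layered features suffices. Theorem 14 shows that finite sensitivity is also necessary.

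## VIII. Conclusion and Future Work

Among first-order properties of finite, strictly increasing traces, MITL with past and rational constants consists exactly of those with boundedly many critical events per time unit. These are also exactly the properties with sublinear untiming cost, and for them the cost is at most logarithmic.

The translation needs a bound on the sensitivity as input, and we give no procedure for finding one. Simultaneous events and infinite traces are not treated. Theorem 17 raises a further question: which modalities must be added to MITPPL to capture the finite-sensitivity properties with integer constants, without rescaling time?

## References

[1] H.-M. Ho, S. N. Krishna and K. Madnani. On synthesis of metric interval temporal logics. arXiv:2609.01032, 2026.

[2] R. Alur, T. Feder and T. A. Henzinger. The benefits of relaxing punctuality. *J. ACM* 43(1), 1996.

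[3] H.-M. Ho, S. N. Krishna, K. Madnani, R. Majumdar and P. Pandya. MightyPPL: Verification of MITL with past and Pnueli modalities. arXiv:2510.01490, 2025.

[4] H. Kamp. *Tense Logic and the Theory of Linear Order*. PhD thesis, UCLA, 1968.

[5] R. McNaughton and S. Papert. *Counter-Free Automata*. MIT Press, 1971.

[6] H. Huang. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. *Ann. of Math.* 190(3), 2019.

[7] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4, 1994.

[8] J. Ouaknine, A. Rabinovich and J. Worrell. Time-bounded verification. *CONCUR*, 2009.

[9] P. Hunter, J. Ouaknine and J. Worrell. Expressive completeness for metric temporal logic. *LICS*, 2013.

[10] P. Hunter. When is metric temporal logic expressively complete? *CSL*, 2013.

[11] H.-M. Ho, J. Ouaknine and J. Worrell. On the expressiveness and monitoring of metric temporal logic. *Log. Methods Comput. Sci.* 15(2), 2019.

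[12] T. A. Henzinger, J.-F. Raskin and P.-Y. Schobbens. The regular real-time languages. *ICALP*, 1998.

[13] Y. Hirshfeld and A. Rabinovich. Logics for real time: decidability and complexity. *Fund. Inform.* 62(1), 2004.

[14] H.-M. Ho and K. Madnani. When do you start counting? Revisiting counting and Pnueli modalities in timed logics. arXiv:2410.00539, 2024.

[15] P. Tesson and D. Thérien. Complete classifications for the communication complexity of regular languages. *Theory Comput. Syst.* 38, 2005.

[16] M. Ganardi, D. Hucke and M. Lohrey. Querying regular languages over sliding windows. *FSTTCS*, 2016.

[17] S. Aaronson, D. Grier and L. Schaeffer. A quantum query complexity trichotomy for regular languages. *FOCS*, 2019.

[18] K. Mehlhorn and E. M. Schmidt. Las Vegas is better than determinism in VLSI and distributed computing. *STOC*, 1982.

[19] M. Bojańczyk, B. Klin and J. Moerman. Orbit-finite-dimensional vector spaces and weighted register automata. *LICS*, 2021.
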